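# A Self-Tuned Momentum Power Iteration Attains the Worst-Case Lanczos Rate to Leading Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—The momentum power iteration is fastest when it is tuned to the second eigenvalue, which is unknown. Lu and Wang suggested using the running estimate of the *first* eigenvalue instead. We determine what this substitution costs when the estimate is refreshed at every step, in exact arithmetic. The estimate is either the Rayleigh quotient, for positive semidefinite $A$, or $\|Ax\|/\|x\|$, for any real symmetric $A$. If the starting vector has overlap $e^{-L}>0$ with the dominant eigenspace, the gap-free error $\operatorname{arccosh}(\|A\|\|x\|/\|Ax\|)$ of iterate $t\ge3$ is at most $(L+O(\sqrt{L+1}))/(t-2)$. No method confined to the same Krylov space can guarantee less than $L/t$. Thus a stationary three-term recurrence with no parameters matches the worst-case Lanczos rate, including its leading constant as $L,t\to\infty$. The cost appears at high accuracy. Unless the starting vector already lies in the dominant eigenspace, the relative eigenvalue error decays, on average, like $1/(4t^2\ln t)$, with the same constant for every matrix.**

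***Index Terms*—Eigen-value decomposition, momentum, Lanczos method, parameter-free algorithms, spectral clustering**

## I. Introduction

The Lanczos method is the benchmark for computing a leading eigenvector. Let $A$ be positive definite of order $N$, and let the starting vector be uniformly random. The relative error after $m$ steps then exceeds $\varepsilon$ with probability at most $1.648\sqrt N e^{-\sqrt\varepsilon(2m-1)}$ [2]; see also [3]. About $\ln N/(4\sqrt\varepsilon)$ matrix-vector products therefore suffice, whatever the eigenvalue gap, and this order is necessary in high dimension [4]. To return the vector, however, the standard method must store its Krylov basis or generate it twice.

Momentum iterations store only two iterates. The Memory-based Accelerated Power with Scaling (MAPS) algorithm of Lu and Wang [1] and the methods of [5], [6] are accelerated when a parameter is matched to the spectrum. That parameter is estimated in a preliminary phase in [7], and from residual ratios in [8], where the analysis is asymptotic. The accelerated method of [9] needs the gap and a good starting point. The recent method of [10] needs neither, but its rate is not accelerated. Computed Ritz values have also long been used to set Chebyshev intervals in block methods [11].

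Remark 2 of [1] makes a simpler suggestion: in the formula for the optimal parameter, replace the second eigenvalue by the current estimate of the first. The theorems of [1] concern a fixed parameter and do not cover this feedback. They even give reason to distrust it. As the estimate improves, the parameter approaches the boundary of their convergence region, where the convergence ratio equals one.

In this paper, we ask how much the substitution loses. To leading order in $\ln N$, it loses nothing in the worst case. For bounded $\lambda_1/\lambda_2$ and a fixed target angle, it also matches the iteration bound given by the optimal parameter, again to leading order. We then find the exact law by which it eventually slows down. To our knowledge, the Lanczos constant has not previously been established for a stationary three-term recurrence that uses no spectral information.

## II. The MAPS Iteration

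Let $A\ne0$ be a real symmetric $N\times N$ matrix. Put $\lambda_1=\|A\|$, and let $\lambda_2$ be the largest eigenvalue modulus strictly below $\lambda_1$, if there is one. The dominant eigenspace is spanned by the eigenvectors with eigenvalues $\pm\lambda_1$, and $P$ is the orthogonal projector onto it. For $x\neq0$, define the overlap and the error

$$c(x)=\frac{\|Px\|}{\|x\|},\qquad E(x)=\operatorname{arccosh}\frac{\lambda_1\|x\|}{\|Ax\|}.$$

Thus $\tanh^2E(x)$ is the relative error of the Rayleigh quotient of $A^2$ at $x$. All results assume exact arithmetic.

MAPS starts from $x_0=0$ and a unit vector $x_1$, and iterates

$$x_{t+1}=dAx_t-\rho x_{t-1}.$$

The optimal choice in [1] is $d=2\sqrt\rho/\lambda_2$. Its convergence ratio can be written as

$$\chi_{\mathsf{MAPS}}=e^{-\omega},\qquad \omega=\operatorname{arccosh}(\lambda_1/\lambda_2). \tag{1}$$

The iterate $x_t$ lies in $\mathcal K_t=\operatorname{span}\{x_1,Ax_1,\dots,A^{t-1}x_1\}$. The next statement limits every method that works in this space, including Lanczos. It is a form of the classical extremal property of Chebyshev polynomials, and we include it only as a benchmark.

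*Proposition 1:* For every $L>0$ and $t\ge1$, there are a symmetric matrix of order $t+1$ and a unit vector $x_1$ with $c(x_1)=e^{-L}$ such that $E(x)\ge L/t$ for all nonzero $x\in\mathcal K_t$.

## III. Self-Tuned Algorithms

### A. Self-Tuned MAPS

We take $d=2\sqrt\rho/\mu_t$ at step $t$, where $\mu_t$ is the current estimate of $\lambda_1$. Dividing $x_t$ by $\rho^{(t-1)/2}$ removes $\rho$ and leaves

$$x_{t+1}=\frac{2}{\mu_t}Ax_t-x_{t-1}. \tag{2}$$

With $u_t=x_t/\|x_t\|$, we consider two rules:

- **(R)** $\mu_t=u_t^TAu_t$, where $A$ is positive semidefinite;
- **(N)** $\mu_t=\|Au_t\|$, where $A$ is any symmetric matrix.

Rule (R) uses the estimate of [1]. That estimate can vanish for an indefinite matrix, which is why we add (N).

**Algorithm 1** Self-Tuned MAPS

1. Set $x_0=0$ and choose a unit vector $x_1$.
2. For $t=1,2,\dots$, compute $Ax_t$, obtain $\mu_t$ from (R) or (N), and apply (2).
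3. Output the last iterate, normalized.

The two stored iterates may be rescaled by a common factor at any time without changing the directions.

*1) Convergence of self-tuned MAPS:* Throughout, we use one of the two rules and assume $Px_1\ne0$. Define

$$L=\ln\frac1{c(x_1)},\qquad \Lambda(L)=\left(10+\sqrt{L+36}\right)^2=L+O\left(\sqrt{L+1}\right).$$

*Theorem 1:* Algorithm 1 is well defined. For all $t\ge1$, we have $c(x_t)\ge c(x_1)$ and

$$E(x_{t+2})\le\frac{\Lambda(L)}{t}. \tag{3}$$

*Theorem 2:* For every $\omega_0>0$ there is a constant $C$, depending only on $\omega_0$, with the following property. Suppose that $\lambda_2>0$, $\omega\le\omega_0$ and $0<\delta<1$. Then $\|(I-P)u_t\|\le\delta$ for all

$$t\ge\frac{L+C\sqrt L+C/\delta}{\ln(1/\chi_{\mathsf{MAPS}})}. \tag{4}$$

*Theorem 3:* Fix $A$ and $x_1$, and suppose also that $(I-P)x_1\ne0$. Then

$$\lim_{T\to\infty}\frac1T\sum_{t=1}^T t^2\ln t\left(1-\frac{\mu_t}{\lambda_1}\right)=\frac14. \tag{5}$$

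Moreover, $t\sqrt{\ln t}\,\|(I-P)u_t\|$ is bounded and does not tend to zero.

The proofs are in the appendix.

*Remark 1.* The ratio of (3) to the bound $L/(t+2)$ of Proposition 1 tends to one as $L,t\to\infty$. This compares worst cases; on a particular matrix, Lanczos can be much faster. We have not optimized the lower-order constants in $\Lambda$, which dominate for moderate $L$.

*Remark 2.* Let $x_1$ be uniform on the unit sphere, with $N\ge3$. Each coordinate has density at most $\sqrt{N/(2\pi)}$, so $L\le\ln(\sqrt N/\eta)$ with probability at least $1-\eta$.

*Remark 3.* The ratio (1), which requires knowing $\lambda_2$, corresponds to about $(L+\ln(1/\delta))/\omega$ steps. Theorem 2 retains the term $L/\omega$ with coefficient one. Theorem 3 shows that the logarithmic dependence on $\delta$ is really lost.

*Remark 4.* For the iterates without rescaling, Lemma 3 below gives

$$E(x_{t+1})\le\frac{L+2\ln\|x_{t+1}\|}{t}.$$

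Together with Remark 2, this is a computable stopping test with no large constants.

### B. Square-Root Form for Semidefinite Matrices

If $A$ is positive semidefinite, Lanczos gains a factor of two because the spectrum lies in $[0,\lambda_1]$. We obtain the same gain by applying rule (N) to $B=A^{1/2}$, which never has to be formed. Let $x_t$ be the iterates for $B$, and put

$$X_k=x_{2k+1},\qquad Z_k=Bx_{2k},\qquad h_k=\|x_{2k}\|^2.$$

Two steps of (2) then become the following update, which uses one product with $A$.

**Algorithm 2** Square-Root Self-Tuned MAPS

1. Set $X_0=x_1$, $Z_0=0$ and $h_0=0$.
2. For $k=0,1,\dots$, compute
$$\begin{aligned}
d&=2\|X_k\|/(X_k^TAX_k)^{1/2},\\
h_{k+1}&=h_k+4\|X_k\|^2-2dX_k^TZ_k,\\
Z_{k+1}&=dAX_k-Z_k,\\
X_{k+1}&=2\sqrt{h_{k+1}}\,Z_{k+1}/\|Z_{k+1}\|-X_k.
\end{aligned}$$
3. Output the last $X_k$, normalized.

*Corollary 1:* If $A$ is positive semidefinite, then after $k\ge1$ products,

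$$1-\frac{X_k^TAX_k}{\lambda_1\|X_k\|^2}\le\tanh^2\frac{\Lambda(L)}{2k-1}. \tag{6}$$

For each $L>0$ and $k$, there is a positive semidefinite instance on which every nonzero vector in $\mathcal K_{k+1}$ has relative error at least $\tanh^2(L/(2k+1))$.

The first claim is Theorem 1 for $B$. For the second, square the matrix given by Proposition 1 with $t=2k+1$.

For a uniformly random start and a fixed failure probability, (6) gives relative error $\varepsilon\in(0,1)$ after

$$\frac{\ln N+O(\sqrt{\ln N})}{4\sqrt\varepsilon}$$

products. The leading term equals that of the Lanczos bound in [2]. It is half the corresponding term for two-pass Lanczos, the standard implementation that also stores a constant number of vectors.

## IV. Application to Spectral Clustering

Consider a connected undirected graph with $N\ge4$ nodes, degree matrix $D$, and normalized adjacency matrix $\widetilde A$. Let $v$ be the unit vector along $D^{1/2}\mathbf 1$, and let $\beta$ be the second smallest eigenvalue of $I-\widetilde A$. The matrix

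$$A=\tfrac12(I+\widetilde A)-vv^T$$

is positive semidefinite, with $\lambda_1=1-\beta/2$.

Run Algorithm 2 from a uniformly random unit vector orthogonal to $v$. The iterates remain orthogonal to $v$. By (6), with probability at least $1-\eta$,

$$\frac{X_k^T(I-\widetilde A)X_k}{\|X_k\|^2}\le\beta+\varepsilon
\qquad\text{for all}\quad k\ge\frac12+\frac{\Lambda(\ln(\sqrt N/\eta))}{\sqrt{2\varepsilon}}.$$

A small Rayleigh quotient is all that Cheeger's sweep rounding requires [14], so no gap between $\beta$ and the next eigenvalue is needed.

### A. Distributed implementation

Each node stores its entries of $X_k$, $Z_k$ and $AX_k$. One iteration needs one exchange between neighbors and a constant number of global sums. The nodes need no spectral information about the graph.

## V. Conclusions and Discussion

Tuning MAPS to its own estimate of the leading eigenvalue gives a stationary iteration whose worst-case error matches the best Krylov bound to leading order. On a fixed matrix, the iteration eventually follows the sublinear law (5). It is therefore suited to high dimension and moderate accuracy.

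The implementation in [1] adds a positive offset to the scaling factor and refreshes the estimate only periodically. We have not analyzed those variants or the effect of rounding, and we report no simulations. We also do not know whether the term $\sqrt L$ in (3) is necessary.

## Appendix

The proof of Theorem 1 balances two effects. The overlap grows at the Chebyshev rate, except for a loss caused by growth of $\|x_t\|$ (Lemma 3). Growth of $\|x_t\|$, in turn, forces an upper bound on the error to decrease (Lemma 4).

When the coefficient in (2) is chosen to keep $\|x_t\|$ constant, the recurrence is an integrable system studied by Moser and Veselov [12]. The identities in Lemmas 1 and 2 adapt its conservation laws to growing norms.

### A. Two monotonicity properties

Write $\lambda=\lambda_1$, $n_t=\|x_t\|$, $c_t=c(x_t)$ and $\sigma_t=\|Au_t\|$. With $|A|=(A^2)^{1/2}$, both rules satisfy

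$$\lambda c_t^2\le u_t^T|A|u_t\le\mu_t\le\sigma_t\le\lambda. \tag{7}$$

Theorems 1 and 2 use no other property of the rules.

We have $x_t=p_t(A)x_1$, where

$$p_0=0,\qquad p_1=1,\qquad p_{t+1}(\zeta)=\frac{2\zeta}{\mu_t}p_t(\zeta)-p_{t-1}(\zeta).$$

Put $a_t=p_t(\lambda)$. Each $p_t$ is even or odd, so $\|Px_t\|=c_1|a_t|$. Induction using (7) gives $a_{t+1}-a_t\ge a_t-a_{t-1}\ge1$, and hence $\mu_{t+1}>0$. The iteration is therefore well defined, with $a_t\ge t$ and $c_t=c_1a_t/n_t$.

The triangle inequality in (2) gives $n_{t+1}+n_{t-1}\ge2n_t$. Since $n_0=0$, the norms increase strictly. For $t\ge1$, define

$$\alpha_t=\frac{n_{t+1}}{n_t}>1,\qquad \gamma_t=\frac{n_{t-1}}{n_t}<1,\qquad \xi_t=1-\frac1{\alpha_t},\qquad b_t=u_t^TAu_{t+1}.$$

Set $u_0=0$ and $b_0=0$. Then $\alpha_t+\gamma_t\ge2$, and

$$Au_t=\frac{\mu_t}2(\alpha_tu_{t+1}+\gamma_tu_{t-1}). \tag{8}$$

*Lemma 1:* For $t\ge1$, the sequence $b_t$ is positive and nondecreasing, and

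$$b_t\le\min(\sigma_t,\sigma_{t+1}),\qquad b_t^2\le\mu_t\mu_{t+1},\qquad \frac{\sigma_t^2}{\mu_t}\le\frac{\alpha_t+\gamma_t}{2}\,b_t. \tag{9}$$

*Proof:* We have $b_1=\sigma_1>0$. For $t\ge2$, the inner product of (8) with $u_{t+1}-u_{t-1}$ is

$$b_t-b_{t-1}=\frac{\mu_t}{2}(\alpha_t-\gamma_t)(1-u_{t+1}^Tu_{t-1})\ge0.$$

The first two bounds in (9) follow from the Cauchy–Schwarz inequality and (7). The inner product of (8) with $Au_t$ is $\sigma_t^2=\frac{\mu_t}2(\alpha_tb_t+\gamma_tb_{t-1})$, which gives the third. ∎

Consequently, $\theta_t=\operatorname{arccosh}(\lambda/b_t)$ is nonincreasing, and it bounds both $E(x_t)$ and $E(x_{t+1})$.

*Lemma 2:* We have $c_t\ge c_1$ for all $t\ge1$.

*Proof:* For each eigenvalue $\zeta$ with $|\zeta|<\lambda$, let $\pi_\zeta$ be the squared norm of the component of $x_1$ in its eigenspace. Abbreviate $p_t=p_t(\zeta)$, and put

$$W_t(\zeta)=\lambda a_{t+1}p_t-\zeta a_tp_{t+1}.$$

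The recurrence gives $-W_{t-1}=\lambda a_tp_{t+1}-\zeta a_{t+1}p_t$. Hence

$$W_t^2-W_{t-1}^2=(\lambda^2-\zeta^2)(a_{t+1}^2p_t^2-a_t^2p_{t+1}^2).$$

Define $K_t=\sum_\zeta\pi_\zeta W_t(\zeta)^2/(\lambda^2-\zeta^2)$, so that $K_t\ge0$ and $K_0=0$. Since $n_t^2=c_1^2a_t^2+\sum_\zeta\pi_\zeta p_t(\zeta)^2$, we obtain $K_t-K_{t-1}=a_{t+1}^2n_t^2-a_t^2n_{t+1}^2$. Equivalently,

$$c_{t+1}^2-c_t^2=w_t(K_t-K_{t-1}),\qquad w_t=\frac{c_1^2}{n_t^2n_{t+1}^2}.$$

The weights $w_t$ decrease, so summation by parts gives

$$c_{T+1}^2-c_1^2=w_TK_T+\sum_{t=1}^{T-1}(w_t-w_{t+1})K_t\ge0.\qquad∎$$

### B. Growth of the overlap

*Lemma 3:* For $t\ge1$,

$$\ln\frac{c_{t+1}}{c_t}\ge\theta_t-3.3\,\xi_t,\qquad t\theta_t\le L+2\ln n_{t+1}.$$

*Proof:* Let $z_t=a_tn_t$ and $\kappa_t=\sigma_t/\mu_t\ge1$. Because $\alpha_t\ge\gamma_t$ and $a_{t+1}\ge a_{t-1}$,

$$\frac{z_{t+1}+z_{t-1}}{z_t}
=\frac{\alpha_ta_{t+1}+\gamma_ta_{t-1}}{a_t}
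\ge\frac{\alpha_t+\gamma_t}{2}\cdot\frac{2\lambda}{\mu_t}
\ge2\kappa_t^2\cosh\theta_t,$$

where the last step uses (9). We claim that

$$z_{t+1}/z_t\ge\kappa_t^2e^{\theta_t}. \tag{10}$$

This follows once $z_{t-1}/z_t\le e^{-\theta_t}$. That condition holds for $t=1$ because $z_0=0$. For $t>1$, it follows from (10) at $t-1$ and from $\theta_{t-1}\ge\theta_t$. Thus (10) holds by induction.

Multiplying these bounds gives $e^{t\theta_t}\le z_{t+1}=n_{t+1}^2c_{t+1}/c_1$, which proves the second assertion.

For the first, (8) gives $\alpha_t\le2\kappa_t+\gamma_t\le3\kappa_t$. Hence

$$\frac{c_{t+1}}{c_t}=\frac{z_{t+1}}{\alpha_t^2z_t}\ge\frac{e^{\theta_t}}{\min(\alpha_t,3)^2}.$$

Convexity of $-\ln(1-\xi)$ on $[0,2/3]$ shows that $2\ln\min(\alpha_t,3)\le(3\ln3)\xi_t\le3.3\,\xi_t$. ∎

### C. Growth of the norm reduces the error

*Lemma 4:* There is a positive decreasing sequence $\psi_t$, $t\ge1$, such that $E(x_r)\le\psi_t$ for all $r>t$, and

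$$\psi_t^2-\psi_{t+1}^2\ge\xi_t^3,\qquad \ln\frac{c_{t+1}}{c_t}\ge\psi_t-5\xi_t. \tag{11}$$

*Proof:* The inner product of (8) with $\alpha_tu_{t+1}-\gamma_tu_{t-1}$ is

$$\alpha_tb_t-\gamma_tb_{t-1}=\frac{\mu_t}2(\alpha_t^2-\gamma_t^2).$$

We may therefore define a positive number $g_t$ in two equivalent ways:

$$g_t=\alpha_tb_t-\frac{\mu_t}2(\alpha_t^2-1)=\gamma_tb_{t-1}+\frac{\mu_t}2(1-\gamma_t^2). \tag{12}$$

Eliminating $\mu_t$ and using $b_{t-1}\le b_t$ gives

$$(\alpha_t^2-\gamma_t^2)g_t=\alpha_t(1-\gamma_t^2)b_t+\gamma_t(\alpha_t^2-1)b_{t-1}\le(\alpha_t-\gamma_t)(1+\alpha_t\gamma_t)b_t.$$

Thus

$$\frac{b_t}{g_t}\ge1+\frac{(\alpha_t-1)(1-\gamma_t)}{1+\alpha_t\gamma_t}>1. \tag{13}$$

Next, use the second form in (12) at $t+1$ and the first form at $t$. This gives

$$n_{t+1}^2g_{t+1}-n_t^2g_t=\frac{\mu_t+\mu_{t+1}}2(n_{t+1}^2-n_t^2).$$

By (9), $(\mu_t+\mu_{t+1})/2\ge b_t$, so

$$g_{t+1}\ge\alpha_t^{-2}g_t+(1-\alpha_t^{-2})b_t. \tag{14}$$

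Define $\psi_t=\operatorname{arccosh}(\lambda/g_{t+1})$. By (13) and (14), this sequence is positive and decreasing. For $r>t$, we have $E(x_r)\le\theta_r\le\theta_{t+1}\le\psi_t$.

*First inequality in (11).* Write $\xi=\xi_t$, $\gamma=\gamma_{t+1}=1-\xi$, and $\alpha=\alpha_{t+1}\ge2-\gamma=1+\xi$. By (13) and (14) at $t+1$,

$$\frac{g_{t+2}}{g_{t+1}}\ge1+(1-\alpha^{-2})\frac{(\alpha-1)\xi}{1+\alpha\gamma}\ge1+q\xi^3,
\qquad q=\frac{2+\xi}{(1+\xi)^2(2-\xi^2)}.$$

The second step holds because the middle expression increases with $\alpha$. We have $q(4-\xi^3)\ge2$, since

$$(2+\xi)(4-\xi^3)-2(1+\xi)^2(2-\xi^2)=(1-\xi)(4-2\xi^2)+\xi^4\ge0.$$

Using $\tanh y\le y$ and $\ln(1+y)\ge2y/(2+y)$ for $y\ge0$, we conclude that

$$\frac{\psi_t^2-\psi_{t+1}^2}{2}\ge\ln\frac{\cosh\psi_t}{\cosh\psi_{t+1}}=\ln\frac{g_{t+2}}{g_{t+1}}\ge\frac{2q\xi^3}{2+q\xi^3}\ge\frac{\xi^3}2.$$

*Second inequality in (11).* By (7) and (9), $\mu_t\le(\alpha_t+1)b_t/2$. Hence $\mu_{t+1}\ge b_t^2/\mu_t\ge2b_t/(\alpha_t+1)$. The second form in (12) at $t+1$ now gives

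$$g_{t+1}\ge b_t\left(\frac1{\alpha_t}+\frac{\alpha_t-1}{\alpha_t^2}\right)=(1-\xi_t^2)b_t.$$

We use this bound if $\xi_t\le1/2$. Otherwise $\alpha_t>2$, and (14) gives $g_{t+1}\ge3b_t/4$. In both cases,

$$b_t/g_{t+1}\le1+\tfrac43\xi_t^2\le\cosh(1.7\,\xi_t).$$

It follows that $\cosh\psi_t\le\cosh\theta_t\cosh(1.7\,\xi_t)\le\cosh(\theta_t+1.7\,\xi_t)$. Thus $\theta_t\ge\psi_t-1.7\,\xi_t$, and Lemma 3 finishes the proof. ∎

### D. Proof of Theorem 1

*Lemma 5:* Let $s\ge1$, and suppose that $c_r\ge e^{-M}$ for all $r\ge s$. Then $\psi_{s+k}\le\Lambda(M)/k$ for all $k\ge1$.

*Proof:* Put $y_k=k\psi_{s+k}$, so that $y_0=0$. Let $F(y)=(\sqrt y-10)^2$, which is convex.

Consider an index $k$ with $y_k>256$. Write $t=s+k-1$ and

$$m=F'(y_k)=1-10/\sqrt{y_k}>3/8.$$

The first inequality in (11) gives

$$y_k-y_{k-1}=\psi_t-k(\psi_t-\psi_{t+1})\le\psi_t-\frac{k\xi_t^3}{2\psi_t}.$$

Combine this with the second inequality in (11), and maximize over $\xi_t\ge0$:

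$$\begin{aligned}
m(y_k-y_{k-1})-\ln\frac{c_{t+1}}{c_t}
&\le-\frac{10\psi_t}{\sqrt{y_k}}+5\xi_t-\frac{mk\xi_t^3}{2\psi_t}\\
&\le-\frac{10\psi_t}{\sqrt{y_k}}+\frac{(10/3)^{3/2}\psi_t}{\sqrt{mk\psi_t}}\le0.
\end{aligned} \tag{15}$$

The last step uses $k\psi_t\ge y_k$ and $(10/3)^3/m<8000/81<100$.

Now fix $k\ge1$. If $y_k\le256$, we are done because $\Lambda(M)\ge256$. Otherwise, let $j<k$ be the last index with $y_j\le256$, and put $\hat y_i=\max(y_i,256)$. For $j<i\le k$, convexity and (15) give

$$F(\hat y_i)-F(\hat y_{i-1})\le F'(y_i)(y_i-y_{i-1})\le\ln\frac{c_{s+i}}{c_{s+i-1}}.$$

Summing yields $F(y_k)-36\le\ln(c_{s+k}/c_{s+j})\le M$. Hence $y_k\le\Lambda(M)$. ∎

By Lemma 2, we may take $s=1$ and $M=L$. Then $E(x_{t+2})\le\psi_{t+1}\le\Lambda(L)/t$, which proves Theorem 1. ∎

### E. Proof of Theorem 2

Since $\sigma_r^2\le\lambda^2c_r^2+\lambda_2^2(1-c_r^2)$,

$$\|(I-P)u_r\|^2=1-c_r^2\le\frac{\tanh^2E(x_r)}{1-\lambda_2^2/\lambda^2}. \tag{16}$$

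The denominator equals $\tanh^2\omega$. We apply Lemma 5 three times.

1) Put $\tau=1/(2+\sqrt L)$ and $k_1=\lceil\Lambda(L)/((1-\tau)\omega)\rceil$. For $r\ge k_1+2$, we have $E(x_r)\le(1-\tau)\omega$. By (16),

$$c_r^2\ge1-\frac{\tanh((1-\tau)\omega)}{\tanh\omega}\ge\frac{\tau\omega}{\cosh^2\omega\,\tanh\omega}\ge\frac{\tau}{\cosh^2\omega_0}.$$

2) Lemma 5 now applies with $s=k_1+2$ and $M_1=\frac12\ln(1/\tau)+\ln\cosh\omega_0$. Put $k_2=\lceil2\Lambda(M_1)/\tanh\omega\rceil$. For $r\ge k_1+k_2+3$, (16) gives $1-c_r^2\le1/4$, and in particular $c_r\ge e^{-1}$.

3) Apply Lemma 5 with $s=k_1+k_2+3$ and $M=1$. Put $k_3=\lceil\Lambda(1)/(\delta\tanh\omega)\rceil$. Then $\|(I-P)u_r\|\le\delta$ for all $r\ge k_1+k_2+k_3+4$.

We have $\Lambda(L)/(1-\tau)=L+O(\sqrt L+1)$ and $\Lambda(M_1)=O(\ln(L+2))$. Both $1$ and $1/\tanh\omega$ are $O(1/\omega)$. All these constants depend only on $\omega_0$, so (4) follows. ∎

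### F. Proof of Theorem 3

Put $\epsilon_t=\lambda/\mu_t-1\ge0$. Inequality (16) also holds when $\lambda_2=0$. Together with (3) and (7), it gives $1-c_t^2=O(t^{-2})$ and $\epsilon_t=O(t^{-2})$.

*Subdominant components.* Let $\zeta=\lambda\cos\phi$ be an eigenvalue with $0<\phi<\pi$. The sequence $p_t=p_t(\zeta)$ satisfies $p_{t+1}=2(1+\epsilon_t)p_t\cos\phi-p_{t-1}$. Define

$$V_t=e^{-it\phi}(p_t-e^{-i\phi}p_{t-1}).$$

Then

$$p_t\sin\phi=\operatorname{Im}\left(e^{i(t+1)\phi}V_t\right),\qquad V_{t+1}-V_t=2\epsilon_te^{-i(t+1)\phi}p_t\cos\phi.$$

Hence $|V_{t+1}-V_t|\le2\epsilon_t|\cot\phi|\,|V_t|$. No $V_t$ vanishes, since two consecutive zeros of $p_t$ would force $p_1=0$. As $\sum_t\epsilon_t<\infty$, the sequence $V_t$ has a nonzero limit. Thus $p_t$ is a nonzero sinusoid of frequency $\phi$ plus $o(1)$. In particular, $p_t^2$ is bounded and has a positive Cesàro mean.

Under (R) and (N), respectively,

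$$n_t^2\left(1-\frac{\mu_t}{\lambda}\right)=\sum_\zeta\pi_\zeta\left(1-\frac\zeta\lambda\right)p_t(\zeta)^2,$$

$$n_t^2\left(1-\frac{\mu_t^2}{\lambda^2}\right)=\sum_\zeta\pi_\zeta\left(1-\frac{\zeta^2}{\lambda^2}\right)p_t(\zeta)^2.$$

Some $\pi_\zeta$ is positive by assumption. Also $n_t\sim c_1a_t$ and $\mu_t\to\lambda$. Under either rule, $f_t=\epsilon_ta_t^2$ is therefore nonnegative and bounded, with a Cesàro mean $\bar f>0$. Partial summation gives $\sum_{s\le t}f_s/s\sim\bar f\ln t$.

*Dominant component.* Put $\Delta_t=a_{t+1}-a_t$. Since $a_t\ge t$,

$$\Delta_t-\Delta_{t-1}=\frac{2f_t}{a_t}=O(1/t),\qquad t\Delta_t-a_t=\sum_{s=1}^ts(\Delta_s-\Delta_{s-1})=O(t).$$

If the nondecreasing sequence $\Delta_t$ were bounded, then $a_t=O(t)$. The series $\sum_t f_t/a_t$ would diverge, contradicting boundedness. Thus $\Delta_t\to\infty$, and consequently $a_t\sim t\Delta_t$ and $\Delta_{t-1}\sim\Delta_t$. It follows that

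$$\Delta_t^2-\Delta_{t-1}^2=(4+o(1))\frac{f_t}{t}.$$

Summing gives $\Delta_t^2\sim4\bar f\ln t$, so $a_t^2\sim4\bar f\,t^2\ln t$. Therefore

$$t^2\ln t\left(1-\frac{\mu_t}\lambda\right)=\frac{f_t}{4\bar f}+o(1),$$

which proves (5).

Finally, $\|(I-P)u_t\|^2=n_t^{-2}\sum_\zeta\pi_\zeta p_t(\zeta)^2$. The sum is bounded with a positive Cesàro mean, and $n_t^2\sim4c_1^2\bar f\,t^2\ln t$. This proves the remaining assertion. ∎

### G. Proof of Proposition 1

The weights below follow the idea of the extrapolation designs of Hoel and Levine [13]. Put $c=e^{-L}$, $\theta=\operatorname{arccosh}(1/c)/t\ge L/t$, and $\lambda=\cosh\theta$.

Let $\zeta_1,\dots,\zeta_t$ be the zeros of the Chebyshev polynomial $T_t$, and let $\ell_j$ be their Lagrange polynomials. The polynomial $U=T_t'/t$ satisfies

$$(1-\zeta_j^2)U(\zeta_j)^2=1,\qquad(\lambda^2-1)U(\lambda)^2=\sinh^2(t\theta)=\frac{1-c^2}{c^2}.$$

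The numbers

$$w_j=\frac{\ell_j(\lambda)U(\zeta_j)}{U(\lambda)}=\frac{T_t(\lambda)}{t(\lambda-\zeta_j)U(\lambda)}$$

are positive. For every polynomial $p$ of degree less than $t$, interpolation gives $p(\lambda)/U(\lambda)=\sum_jw_j\,p(\zeta_j)/U(\zeta_j)$. Taking $p=U$ shows that $\sum_jw_j=1$. Jensen's inequality then gives

$$c^2(\lambda^2-1)p(\lambda)^2\le(1-c^2)\sum_jw_j(1-\zeta_j^2)p(\zeta_j)^2.$$

Take $A=\operatorname{diag}(\lambda,\zeta_1,\dots,\zeta_t)$, and let $x_1$ have entries $c$ and $\sqrt{(1-c^2)w_j}$. The last inequality says that $\|Ax\|\le\|x\|$ for $x=p(A)x_1$. Hence $E(x)\ge\theta\ge L/t$. ∎
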